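\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Err}{\mathrm{Err}}

\title{Consistency of Estimate-Then-Differentiate:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to optimize a stochastic black-box objective from historical data is to fit it by least squares and follow the averaged gradient of the fit. The main theorem of Dong, Wu, Jafarkhani, Pezeshki and Tarokh (2024) asserts that this gradient estimate is consistent over any class of bounded continuously differentiable functions containing the objective. We show that the theorem is false as stated: for a class with uniformly bounded values and gradients, the error equals $2/\pi$ almost surely at every sample size. We then prove its conclusion, strengthened to almost sure convergence, for equicontinuous classes whose finite differences converge in mean uniformly over the class. The proof takes under a page and needs no uniform law of large numbers and no compactness in function space. Neither hypothesis can be dropped. For classes with bounded values and gradients and designs with a density, the second hypothesis is necessary for any estimator to be uniformly consistent under every law of the uncontrolled variable.
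\end{abstract}

\section{Introduction}\label{sec:intro}

When experiments are expensive, a design often has to be chosen from records of past experiments, and its performance may also depend on conditions that nobody controls. \citet{dong2024} call this problem \emph{stochastic offline black-box optimization}. The aim is to minimize $\nu(\theta)=\bbE_X[g(\theta,X)]$, where $\theta$ is the design, $X$ is the uncontrolled variable, and $g$ is unknown.

\medskip\noindent
{\bf Problem Setting.} Let $\Theta\subset\bbR^d$ and $\cX\subset\bbR^{d'}$ be compact. We observe iid triples $(\theta_i,X_i,Y_i)$, $i\le n$, with
$$
Y_i=g(\theta_i,X_i)+\epsilon_i ,
$$
where $\theta_i\sim P_\theta$, $X_i\sim P_X$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent. The objective $g$ belongs to a known class $\cG$ of functions that are continuously differentiable near $\Theta\times\cX$. The symbol $\bbE_\theta$ denotes integration against $P_\theta$ with the data held fixed. Designs outside the support of $P_\theta$ affect neither the data nor the error below, so we take $\Theta$ to be that support.

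\medskip\noindent
{\bf Estimate-Then-Differentiate (ETD).} For large datasets, \citet{dong2024} choose $\widehat g_n\in\cG$ to minimize
$$
L_n(f)=\frac1n\sum_{i=1}^n\big(f(\theta_i,X_i)-Y_i\big)^2 .
$$
They then reuse the training points to estimate $\eta(\theta)=\nabla\nu(\theta)=\bbE_X[\nabla_\theta g(\theta,X)]$. The estimate and its error are
$$
\widehat\eta_n(\theta)=\frac1n\sum_{i=1}^n\nabla_\theta\widehat g_n(\theta,X_i),
\qquad
\Err_n=\bbE_\theta\big\|\eta(\theta)-\widehat\eta_n(\theta)\big\| .
$$
Norms of vectors are Euclidean, and estimators are taken to be measurable. Theorem~3.1 of their paper, which we call the \emph{consistency claim}, states that $\Err_n\to0$ in probability whenever $\cG$ is a class of bounded continuously differentiable functions containing $g$.

\medskip\noindent
{\bf Motivation.} The argument given for the consistency claim uses two Glivenko--Cantelli theorems, several applications of dominated convergence, and the Moore--Osgood theorem on exchanging limits. One would like a more direct proof. However, the exchange of limits requires a uniformity that the hypotheses do not supply, and \textbf{\emph{the claim is false as stated}}. We therefore do not prove it in its printed form. We identify the missing hypotheses and give a short proof of the full conclusion under them.

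\medskip\noindent
{\bf Contributions.}
\begin{itemize}
\item \textbf{Counterexample:} The claim fails for a uniform design on an interval, Gaussian noise, a unique minimizer, and a class with uniformly bounded values and gradients (Section~\ref{sec:fail}).
\item \textbf{Short Proof:} Under two uniformity conditions on $\cG$, we have $\Err_n\to0$ almost surely. The proof rests on \textbf{\emph{two elementary inequalities and the ordinary strong law of large numbers}} (Section~\ref{sec:main}).
\item \textbf{Sharpness:} Neither condition can be dropped. For classes with bounded values and gradients, the same proof gives necessary and sufficient conditions for two forms of consistency (Section~\ref{sec:sharp}).
\end{itemize}

\section{Related Work}\label{sec:related}

{\bf Learning Derivatives by Least Squares.} The closest valid result that we know is due to \citet{gallant1992}, who show that least squares fits of neural networks are strongly consistent in a Sobolev norm. It belongs to the compactness method of \citet{gallant1987}; see also \citet{freyberger2016}. That method uses an embedding theorem to make the class compact in a norm that controls derivatives. It then applies a uniform law of large numbers to the loss and identifies the limit points of the minimizers. Derivative consistency is also known for convex regression \citep{seijo2011,lim2012}, and rates are available for penalized estimators \citep{boasiako2022,xu2026}. Thus it is not new that additional smoothness makes derivatives consistent. \textbf{\emph{Our proof avoids all three steps of the compactness method, and it does not require the class to be precompact in $C^1$.}}

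\medskip\noindent
{\bf Consistency of Function Values.} \citet{vandegeer1987} and \citet{vandegeer1996} study the consistency of least squares through entropy and empirical processes. We begin with the basic inequality that is standard in this literature. We then average over the cells of a partition, as in partitioning estimates \citep[Chapter~4]{gyorfi2002}. \textbf{\emph{We discretize only the domain, so the noise enters through finitely many sample means.}}

\medskip\noindent
{\bf Classical Tools.} Bounding a derivative by a difference quotient and a remainder goes back to \citet{landau1913}. Our condition (B) is a relative of the Kolmogorov--Riesz compactness criterion. Small, rapidly oscillating sine waves are the textbook example of uniform convergence without convergence of derivatives \citep[Chapter~7]{rudin1976}; our counterexample arranges that least squares always selects one. Section~\ref{sec:sharp} uses Le Cam's two-point method \citep[Chapter~2]{tsybakov2009} and a shrinking envelope in the manner of \citet{wald1949}. \textbf{\emph{We claim none of these devices as new.}}

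\section{Unrestricted Classes: Failure of ETD}\label{sec:fail}

The proof in \citet{dong2024} uses a common bound on the gradients, which their statement does not mention. We allow the claim this extra assumption. Call $\cG$ \emph{$M$-bounded} if every $f\in\cG$ is continuously differentiable near the convex hull $K$ of $\Theta\times\cX$, with $|f|\le M$ and $\|\nabla_{\theta,x}f\|\le M$ on $K$.

\begin{theorem}\label{thm:counter}
Let $P_\theta$ be uniform on $[0,2\pi]$, let $P_X$ be arbitrary, and let $\sigma>0$. Take $g=0$ and the $2$-bounded class
$$
\cG=\{0\}\cup\Big\{(\theta,x)\mapsto\frac{a+b\sin k\theta}{k}\;:\;a,b\in\{-1,1\},\ k=1,2,\dots\Big\}.
$$
For every $n$, almost surely, $L_n$ has a unique minimizer in $\cG$ and $\Err_n=2/\pi$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:counter}. \end{proof}

This class is compact in the supremum norm, so it is Glivenko--Cantelli. Its gradients do not depend on $x$, so averaging over the $X_i$ causes no error. The step of the original argument that fails is the exchange of limits. The difference quotient of $\widehat g_n-g$ with step $t$ has a mean absolute value that tends to $2/\pi$ as $t\to0$ with $n$ fixed. It tends to $0$ as $n\to\infty$ with $t$ fixed, by Step~1 of Appendix~\ref{app:main}. The Moore--Osgood theorem needs one of these two limits to be uniform.

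\section{Regular Classes: Consistency of ETD}\label{sec:main}

{\bf Assumptions.} For $t>0$, define the finite difference $D_tf(\theta,x)\in\bbR^d$ by
$$
(D_tf)_j(\theta,x)=
\begin{cases}
\big(f(\theta+te_j,x)-f(\theta,x)\big)/t & \text{if }\theta+te_j\in\Theta,\\
0&\text{otherwise.}
\end{cases}
$$
Its worst mean error over the class is
$$
\omega_t(x)=\sup_{f\in\cG}\ \bbE_\theta\big\|\nabla_\theta f(\theta,x)-D_tf(\theta,x)\big\| .
$$
This is a supremum of continuous functions of $x$, so it is measurable. We assume:
\begin{itemize}
\item[(A)] \textbf{\emph{Equicontinuity.}} The class $\cG$ is equicontinuous on $\Theta\times\cX$.
\item[(B)] \textbf{\emph{Uniform Finite Differences.}} $\bbE[\omega_t(X)]\to0$ as $t\downarrow0$.
\end{itemize}
Every $M$-bounded class satisfies (A). Condition (B) supplies the uniformity that is missing from the exchange of limits.

\medskip\noindent
{\bf Training.} A minimizer of $L_n$ need not exist, and we do not need one. Call $\widehat g_n\in\cG$ a sequence of \emph{near-minimizers} if
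\begin{equation}\label{eqn:near}
L_n(\widehat g_n)\le L_n(g)+\gamma_n,\qquad\text{where }\gamma_n\to0\text{ almost surely.}
\end{equation}
Exact minimizers satisfy this with $\gamma_n=0$.

\medskip\noindent
{\bf Theoretical Guarantee.} The following is the corrected form of the consistency claim.

\begin{theorem}\label{thm:main}
Let $g\in\cG$, and assume \textup{(A)} and \textup{(B)}. For every sequence of near-minimizers, $\Err_n\to0$ almost surely, and hence in probability.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

The proof has two steps and uses no other result of this paper. First, a function that is nearly constant on each of finitely many cells cannot fit the noise, because the noise averages out in every cell. This gives uniform convergence of $\widehat g_n$. Second, a finite difference turns the bound on values into a bound on gradients. That bound holds at each $x$ separately, so \textbf{\emph{reusing the training points needs no further argument}}. Gaussian noise is not needed: the proof uses only $\bbE|\epsilon|<\infty$ and $\bbE[\epsilon]=0$.

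\medskip\noindent
{\bf Examples.} The hypotheses hold in the usual situations.

\begin{lemma}\label{lem:examples}
Let $\cG$ be $M$-bounded and let $P_\theta$ have a Lebesgue density $p$. Then $\sup_x\omega_t(x)\to0$ as $t\downarrow0$, so that \textup{(A)} and \textup{(B)} hold for every $P_X$, in each of the following cases:
\begin{itemize}
\item[\textup{(i)}] the gradients $\nabla_\theta f$, $f\in\cG$, are equicontinuous on $K$;
\item[\textup{(ii)}] $p$ is bounded and every $f\in\cG$ is convex in $\theta$ on $K$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:examples}. \end{proof}

Case (i) covers neural networks with a fixed architecture, $C^1$ activations and weights in a compact set, since their values and gradients are jointly continuous in weights and inputs. Case (ii) includes classes that are not precompact in $C^1$, such as $\{\sqrt{\theta^2+a^2}:0<a\le1\}$ on $[-1,1]$.

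\section{Sharpness: Necessity of the Assumptions}\label{sec:sharp}

Since Theorem~\ref{thm:main} adds hypotheses to the consistency claim, we ask how much they give up.
\begin{enumerate}
\item Can either hypothesis be removed? (Section~\ref{sec:drop})
\item Could a different estimator do without (B)? (Section~\ref{sec:any})
\item What is needed for one fixed objective and an arbitrary design law? (Section~\ref{sec:one})
\end{enumerate}

\subsection{Removing a Hypothesis}\label{sec:drop}

Theorem~\ref{thm:counter} shows that (A) alone is not enough. Neither is (B), because a class that is not equicontinuous can fit the noise through the variable $x$.

\begin{proposition}\label{prop:dropA}
Let $P_\theta$ and $P_X$ be uniform on $[0,1]$, let $\sigma>0$ and $g=0$, and let $\cG$ consist of the functions $\theta\,a(x)$ with $a:\bbR\to[0,1]$ smooth. Then \textup{(B)} holds. Almost surely, minimizers of $L_n$ exist, and every choice of them has $\liminf_n\Err_n\ge\bbP(\epsilon\ge1)>0$.
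\end{proposition}
\begin{proof} See Appendix~\ref{app:dropA}. \end{proof}

\subsection{Arbitrary Estimators}\label{sec:any}

Call an estimator of $\eta$ \emph{uniformly consistent} if its error satisfies $\sup_{g\in\cG}\bbP_g(\Err_n>c)\to0$ for every $c>0$. In the next theorem, ETD uses any $\widehat g_n$ that minimizes $L_n$ to within $1/n$. A measurable choice exists, because $\cG$ has a countable subset that is dense in the supremum norm.

\begin{theorem}\label{thm:iff}
Let $\cG$ be $M$-bounded, let $P_\theta$ have a Lebesgue density, and let $\sigma>0$. The following are equivalent:
\begin{itemize}
\item[\textup{(a)}] for every $P_X$, condition \textup{(B)} holds;
\item[\textup{(b)}] for every $P_X$, ETD is uniformly consistent;
\item[\textup{(c)}] for every $P_X$, some estimator is uniformly consistent.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:iff}. \end{proof}

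In this sense, \textbf{\emph{the short proof covers every $M$-bounded class on which the gradient can be learned uniformly by any method}}.

\subsection{A Single Objective}\label{sec:one}

For one fixed objective, only the members of $\cG$ close to it matter. The first step of the proof then gives an exact criterion, with no condition on $P_\theta$.

\begin{proposition}\label{prop:local}
Let $\cG$ be $M$-bounded, and fix $g\in\cG$ and $P_\theta$. The following are equivalent:
\begin{itemize}
\item[\textup{(a)}] whenever $f_k\in\cG$ and $f_k\to g$ uniformly on $\Theta\times\cX$, we have $\bbE_\theta\|\nabla_\theta(f_k-g)(\theta,x)\|\to0$ for every $x\in\cX$;
\item[\textup{(b)}] $\Err_n\to0$ in probability for every $P_X$ with support $\cX$ and every sequence of near-minimizers.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

\section{Conclusion}

Bounded values and gradients do not make ETD consistent. With equicontinuity and uniformly convergent finite differences, consistency follows by averaging the noise over cells and taking one difference quotient. Both of our converse results range over the law of $X$. We have not characterized the consistency of exact minimizers for a single fixed pair $(g,P_X)$, where gradient errors can cancel on averaging over $X$.

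\appendix
\newpage
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Proofs of Theoretical Results}

\subsection{The Counterexample}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We omit the argument $x$. Since $Y_i=\epsilon_i$,
$$
L_n(f)-L_n(0)=\frac1n\sum_i f(\theta_i)^2-\frac2n\sum_i\epsilon_if(\theta_i).
$$
Almost surely, $m=\frac1n\sum_i\epsilon_i\ne0$. Choose $k>2/|m|$, let $a$ be the sign of $m$, and choose $b$ so that $b\sum_i\epsilon_i\sin k\theta_i\ge0$. The corresponding $f$ satisfies
$$
L_n(f)-L_n(0)\le\frac4{k^2}-\frac{2|m|}{k}<0 .
$$
The members of $\cG$ tend uniformly to $0$ as their frequency grows, so only finitely many have loss at most $L_n(f)$. Hence the minimum is attained, and not at $0$. Every minimizer therefore gives $\widehat\eta_n(\theta)=\pm\cos k'\theta$ for some integer $k'\ge1$. Since $\eta=0$, we get $\Err_n=\bbE_\theta|\cos k'\theta|=2/\pi$.

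For uniqueness, note that two distinct members of $\cG$ agree at only finitely many points of $[0,2\pi]$, so they almost surely differ at $\theta_1$. The difference of their losses is then a nonconstant affine function of $\epsilon_1$, which vanishes with probability zero. There are only countably many pairs.
\end{proof}

\subsection{The Short Proof}\label{app:main}

\textbf{Theorem~\ref{thm:main}.}
\textit{Let $g\in\cG$, and assume \textup{(A)} and \textup{(B)}. For every sequence of near-minimizers, $\Err_n\to0$ almost surely, and hence in probability.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h_n=\widehat g_n-g$, $u_i=h_n(\theta_i,X_i)$ and $s_n=\frac1n\sum_iu_i^2$. Let $\|\cdot\|_\infty$ be the supremum norm on the support $S=\Theta\times\operatorname{supp}P_X$ of $(\theta,X)$. All limits in $n$ hold almost surely, and $\delta$ and $t$ range over $\{1,\frac12,\frac13,\dots\}$.

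\medskip\noindent
\emph{Step 1: values.} Fix $\delta$. By (A), we can split $S$ into finitely many cells of positive probability, on each of which every $f\in\cG$ varies by at most $\delta/2$. (Assign each point to the nearest point of a fine finite net in $S$, breaking ties by index. Each cell contains a neighborhood in $S$ of its net point.)

Let $\bar u_i$ and $\bar\epsilon_i$ be the averages of $u$ and $\epsilon$ over the observations in the same cell as observation $i$. Then $|u_i-\bar u_i|\le\delta$ and $\sum_i\epsilon_i\bar u_i=\sum_i\bar\epsilon_iu_i$. Expanding the squares in \eqref{eqn:near} and using $2ab\le2a^2+b^2/2$ gives
\begin{equation}\label{eqn:basic}
\begin{aligned}
s_n-\gamma_n\le\frac2n\sum_i\epsilon_iu_i
&=\frac2n\sum_i\bar\epsilon_iu_i+\frac2n\sum_i\epsilon_i(u_i-\bar u_i)\\
&\le 2\max_i\bar\epsilon_i^{\,2}+\frac{s_n}2+\frac{2\delta}n\sum_i|\epsilon_i| .
\end{aligned}
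\end{equation}
By the strong law, the mean noise in each cell tends to $0$, and the smallest fraction $p_n$ of the sample in any cell has a positive limit. Thus $\limsup_ns_n\le4\delta\,\bbE|\epsilon|$ for every $\delta$, so $s_n\to0$. Once $p_n>0$, every cell contains an observation with $u_i^2\le s_n/p_n$. Hence $\|h_n\|_\infty\le\delta+\sqrt{s_n/p_n}$, and since $\delta$ is arbitrary, $\|h_n\|_\infty\to0$.

\medskip\noindent
\emph{Step 2: gradients.} Compare the gradients of $\widehat g_n$ and $g$ with their finite differences. For every $x\in\operatorname{supp}P_X$,
\begin{equation}\label{eqn:landau}
\bbE_\theta\|\nabla_\theta h_n(\theta,x)\|
\le2\omega_t(x)+\bbE_\theta\|D_th_n(\theta,x)\|
\le2\omega_t(x)+\frac{2\sqrt d}{t}\|h_n\|_\infty .
\end{equation}
Let $R_n=\bbE_\theta\|\eta(\theta)-\frac1n\sum_i\nabla_\theta g(\theta,X_i)\|$, which involves only the fixed function $g$. Its integrand is bounded, and for each $\theta$ it tends to $0$ by the strong law. So $R_n\to0$ by Fubini's theorem and bounded convergence. Averaging \eqref{eqn:landau} over $x=X_1,\dots,X_n$ gives
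\begin{equation}\label{eqn:final}
\Err_n\le R_n+\frac2n\sum_i\omega_t(X_i)+\frac{2\sqrt d}{t}\|h_n\|_\infty .
\end{equation}
Therefore $\limsup_n\Err_n\le2\,\bbE[\omega_t(X)]$. Let $t\to0$ and use (B).
\end{proof}

\subsection{Verifying the Assumptions}\label{app:examples}

Here and in Appendix~\ref{app:iff}, $Q$ is the convex hull of $\Theta$, the density $p$ is set to zero outside $\Theta$, and $\partial_j=\partial/\partial\theta_j$. For a given $t$, put
$$
\Theta_j=\{\theta\in\Theta:\theta+te_j\in\Theta\},
\qquad
\kappa(t)=\sup_{\|v\|\le t}\int|p(\theta+v)-p(\theta)|\,d\theta .
$$
Translation is continuous in $L^1(\bbR^d)$, so $\kappa(t)\to0$ as $t\downarrow0$.

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
It suffices to show that $\bbE_\theta|(D_tf)_j-\partial_jf|\to0$ uniformly in $f$ and $x$, for each $j$. On $\Theta\setminus\Theta_j$ we have $p(\theta+te_j)=0$. This set therefore has probability at most $\kappa(t)$ and contributes at most $M\kappa(t)$. On $\Theta_j$, the mean value theorem gives $(D_tf)_j(\theta,x)=\partial_jf(\theta+se_j,x)$ for some $s\in(0,t)$. This settles case (i).

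In case (ii), $\partial_jf$ is nondecreasing in $\theta_j$, so on $\Theta_j$
$$
0\le(D_tf)_j(\theta,x)-\partial_jf(\theta,x)\le\partial_jf(\theta+te_j,x)-\partial_jf(\theta,x).
$$
Take a line parallel to $e_j$ that meets $\Theta_j$. It meets $Q$ in a segment $[a,b]$ of length at least $t$. Let $\varphi$ be the restriction of $\partial_jf(\cdot,x)$ to this segment. Then
$$
\int_a^{b-t}\big(\varphi(s+t)-\varphi(s)\big)\,ds=\int_{b-t}^b\varphi-\int_a^{a+t}\varphi\le2Mt ,
$$
and the integrand on the left is nonnegative. By Fubini's theorem, $\Theta_j$ contributes at most $2Mt\,(\sup p)\,(\operatorname{diam}Q)^{d-1}$.
\end{proof}

\subsection{Removing Equicontinuity}\label{app:dropA}

\begin{proof}[Proof of Proposition~\ref{prop:dropA}]
The finite difference is exact for $\theta\le1-t$ and has error at most $1$ elsewhere. So $\omega_t\le t$, and (B) holds. Almost surely, the $X_i$ are distinct and the $\theta_i$ are positive. The values $a(X_i)\in[0,1]$ can then be prescribed freely. Hence $\theta\,a(x)$ minimizes $L_n$ exactly when each $a(X_i)$ is the point of $[0,1]$ nearest to $\epsilon_i/\theta_i$. In particular, $a(X_i)=1$ whenever $\epsilon_i\ge1$. Therefore
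\[
\Err_n=\frac1n\sum_ia(X_i)\ge\frac1n\sum_i\mathbf 1\{\epsilon_i\ge1\}\longrightarrow\bbP(\epsilon\ge1). \qedhere
\]
\end{proof}

\subsection{Necessity for Arbitrary Estimators}\label{app:iff}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{(a) implies (b).} Follow Appendix~\ref{app:main} with $\gamma_n=1/n$. The cells do not depend on $g$. The resulting bounds on $s_n$ and $\|h_n\|_\infty$ depend only on the variables $(\theta_i,X_i,\epsilon_i)$, whose law does not depend on $g$ either. Taking infima over $\delta$ and $t$ in those bounds and in \eqref{eqn:final} gives $\Err_n\le R_n+W_n$, where $W_n$ does not depend on $g$ and tends to $0$ almost surely. The variance bound for a sample mean gives $\bbE[R_n]\le M/\sqrt n$ for every $g$. Markov's inequality now yields (b).

\medskip\noindent
\emph{(b) implies (c).} This is immediate.

\medskip\noindent
\emph{(c) implies (a).} Since $\omega_t\le(1+\sqrt d)M$, it suffices by bounded convergence to show that $\omega_t(x)\to0$ for each $x\in\cX$. Fix $x$, let $P_X$ be the point mass at $x$, and omit $x$ from the notation. Write $\|v\|_1=\bbE_\theta\|v(\theta)\|$.

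We first show that $\{\nabla f:f\in\cG\}$ is totally bounded in $\|\cdot\|_1$. Otherwise, for some $c>0$, infinitely many members of $\cG$ have gradients at pairwise distance more than $2c$. They are uniformly bounded and $M$-Lipschitz. By the Arzel\`a--Ascoli theorem, for each $n$ two of them satisfy $\sup_\Theta|f-\tilde f|\le\sigma/n$. The laws of the data under $g=f$ and $g=\tilde f$ have Kullback--Leibler divergence
$$
\mathrm{KL}=\frac{n\,\bbE_\theta[(f-\tilde f)^2]}{2\sigma^2}\le\frac1{2n}.
$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}/2}\le1/2$. No estimate lies within $c$ of both gradients. So for any estimator, the two probabilities of an error above $c$ sum to at least $1/2$. This holds for every $n$ and contradicts (c).

Now let $u=f-\tilde f$ for arbitrary $f,\tilde f\in\cG$. On $\Theta_j$,
$$
|(D_tu)_j(\theta)|\le\int_0^1|\partial_ju(\theta+ste_j)|\,ds .
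$$
Extend $|\partial_ju|$ by zero outside $Q$. It is bounded by $2M$, so a translation of length at most $t$ changes its $P_\theta$-mean by at most $2M\kappa(t)$. Summing over $j$ gives
$$
\|D_tu\|_1\le d\,\|\nabla u\|_1+2dM\kappa(t).
$$
Given $\delta>0$, choose $f_1,\dots,f_N\in\cG$ whose gradients form a $\delta$-net in $\|\cdot\|_1$. By the triangle inequality,
$$
\omega_t(x)\le\max_{l\le N}\|\nabla f_l-D_tf_l\|_1+(1+d)\delta+2dM\kappa(t).
$$
The maximum tends to $0$ by Lemma~\ref{lem:examples}(i), applied to the finite class $\{f_1,\dots,f_N\}$. Let $t\to0$ and then $\delta\to0$.
\end{proof}

\subsection{The Criterion for a Single Objective}\label{app:local}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Here $P_X$ has support $\cX$, so $\|\cdot\|_\infty$ is the supremum norm on $\Theta\times\cX$. Assume (a), and set
$$
\rho_\delta(x)=\sup\big\{\bbE_\theta\|\nabla_\theta(f-g)(\theta,x)\|:\ f\in\cG,\ \|f-g\|_\infty\le\delta\big\}.
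$$
This function is lower semicontinuous and at most $2M$. By (a), it tends to $0$ pointwise as $\delta\to0$. Step~1 of Appendix~\ref{app:main} uses only (A), so almost surely $\|h_n\|_\infty\le\delta$ for all large $n$. For such $n$ we have $\Err_n\le R_n+\frac1n\sum_i\rho_\delta(X_i)$. Hence $\limsup_n\Err_n\le\bbE[\rho_\delta(X)]$, which tends to $0$ with $\delta$ by bounded convergence. This proves (b).

Suppose that (a) fails. After passing to a subsequence, there are $x_0\in\cX$, $c>0$ and $f_n\in\cG$ such that $\|f_n-g\|_\infty\to0$ and $\bbE_\theta\|\nabla_\theta(f_n-g)(\theta,x_0)\|\ge c$ for all $n$. Choose $\alpha\in(0,1)$ with $(1-\alpha)c>2M\alpha$. Choose $P_X$ with support $\cX$ and mass at least $1-\alpha$ at $x_0$. The functions $\widehat g_n=f_n$ are near-minimizers, because
$$
L_n(f_n)-L_n(g)\le\|f_n-g\|_\infty^2+\frac2n\|f_n-g\|_\infty\sum_i|\epsilon_i|\longrightarrow0 .
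$$
If $q_n$ is the fraction of the $X_i$ that equal $x_0$, then $\Err_n\ge q_nc-2M(1-q_n)-R_n$. Almost surely, then, $\liminf_n\Err_n\ge(1-\alpha)c-2M\alpha>0$, and (b) fails.
\end{proof}

\end{document}
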